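\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Fn}{\mathcal F_n}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}
\title{How Often Does the Empirical Cross-over Function Cross Over?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit law of the number $C_n$ of sign changes of the Empirical Cross-over Function in three regimes. When the population cross-over function has a single simple zero and the tails are light, $C_n$ converges to an explicit one-parameter law; a large normal sample crosses exactly once with probability about $0.794$. At a flat zero $C_n$ grows like a power of $n$, which is $n^{1/4}$ for the Laplace distribution. When the population function vanishes identically, the power is itself random: $\log C_n/\log n$ has a limit that equals $1/2$ with probability $1/2$ and otherwise follows a squared arcsine law.

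\medskip\noindent\textbf{Keywords} Clustering $\cdot$ L-statistics $\cdot$ Sign changes $\cdot$ Poisson approximation $\cdot$ Arcsine law
\end{abstract}

\section{Introduction}

Let $W_{(1)}<\dots<W_{(n)}$, $n\ge3$, be the order statistics of an i.i.d. sample from a distribution $F$ with density $f$. Write $L_k$ for the mean of the $k$ smallest observations and $R_k$ for the mean of the others. Bharath, Pozdnyakov and Dey (2011) introduced the \emph{Empirical Cross-over Function} (ECF) $G_n$, the step function whose value on $[\frac{k-1}{n},\frac kn)$ is
\begin{equation}\label{ecf}
g_k=L_k+R_k-W_{(k)}-W_{(k+1)},\qquad 1\le k\le n-1 .
\end{equation}
Since $g_1>0>g_{n-1}$, the ECF must change sign, and they proposed to divide the sample into two clusters where it does. Nothing forces this to happen only once. The subject of this paper is
\[
C_n=\#\{2\le k\le n-1:\ g_{k-1}g_k<0\},
\]
the number of different divisions that the criterion offers.

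The asymptotics of the \emph{location} of the division are well developed. Hartigan (1978) and Pollard (1982) proved central limit theorems for optimal $k$-means clusters, and Serinko and Babu (1992) treated a singular case with slower convergence. Bharath et al. (2011) proved a functional central limit theorem for $G_n$. Bharath et al. (2013) deduced asymptotic normality of the last sign change in a fixed range. Blanchard, Jaffe and Zhivotovskiy (2025) showed that with tails of index two the optimal centres may fail to converge. None of these results determines $C_n$, which depends on individual spacings and is not a continuous functional of $G_n$.

Closest in method is the work of Nair, Shepp and Klass (1986). They showed that the number of times an empirical distribution function crosses a fixed distribution function, transversal to the true one, converges to a sum of geometric variables. Dwass (1961) had counted coincidences with the true distribution function. We borrow from Nair et al. the idea of combining a local Poisson approximation with renewal at successive zeros. Two further difficulties arise for the ECF. The curve to be crossed depends on the whole sample, and the two order statistics in (\ref{ecf}) tie neighbouring renewal cycles together.

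Our answer depends on how the population cross-over function $G$ meets zero. Theorem~\ref{simple} gives the limit law of $C_n$ at a simple zero, and Theorem~\ref{flat} gives it at a flat zero. Together they cover every log-concave density. Theorem~\ref{student} treats $G\equiv0$, which holds exactly for Student's distribution with two degrees of freedom. There about half of all samples have of the order of $\sqrt{n/\log n}$ sign changes. For the other half, $C_n$ is a random power of $n$, and the exponent can lie anywhere in $(0,1/2)$.

\section{Sign changes of the Empirical Cross-over Function}\label{setup}

Let $Q=F^{-1}$. For $0<p<1$, let $\mu_l$ and $\mu_u$ be the conditional means of $W_1$ below and above $Q(p)$. The cross-over function is $G(p)=\mu_l+\mu_u-2Q(p)$. The first two theorems use the following assumptions.
\begin{description}
\item[$A1$.] $f$ is positive and continuous on an open interval and vanishes outside it.
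\item[$A2$.] If the interval is unbounded above, then $\liminf_{x\to\infty}f(x)/(1-F(x))>0$. If it is unbounded below, then $\liminf_{x\to-\infty}f(x)/F(x)>0$.
\item[$A3$.] $G$ has exactly one zero $p_0$. We put $x_0=Q(p_0)$.
\end{description}
It is convenient to work on the scale of the observations. Set $h(x)=-G(F(x))/2$. Differentiation gives $h'=1-r$, where
\begin{equation}\label{r}
r(x)=\frac{f(x)}2\left[\frac{x-\mu_l}{p}+\frac{\mu_u-x}{1-p}\right],\qquad p=F(x).
\end{equation}
The parameter that governs $C_n$ is
\[
\rho=r(x_0)=\frac{f(x_0)(\mu_u-\mu_l)}{4p_0(1-p_0)}=1+\tfrac12f(x_0)G'(p_0).
\]
The sample version of $h$ is
\[
X_n(x)=x-\tfrac12(L_k+R_k),\qquad W_{(k)}\le x<W_{(k+1)} .
\]
It rises with slope one and jumps down at the observations. An observation at $x$, with $k$ observations below it, produces a jump of size $r_n(x)/(nf(x))$, where
\begin{equation}\label{rn}
r_n(x)=\frac{nf(x)}2\left[\frac{x-L_k}{k+1}+\frac{R_k-x}{n-k-1}\right].
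\end{equation}
We use (\ref{rn}) for general $x$, with $k$ the number of observations strictly below $x$.

The following terms apply to any path of this saw-tooth shape. A \emph{gap} is an interval between successive jumps. It is called \emph{positive} if the path is below zero at its midpoint, and \emph{negative} otherwise. This matches the sign of the ECF, because
\[
g_k=-2X_n\big(\tfrac12(W_{(k)}+W_{(k+1)})\big).
\]
An \emph{upcrossing} is a jump that ends a negative gap and begins a positive one. A \emph{descent} is a jump from above zero to below zero, and a \emph{passage} is either a descent or a zero of the path. Every upcrossing is a descent. If $X_n$ has $V_n$ upcrossings, then almost surely
\[
C_n=1+2V_n .
\]

\begin{remark}
The zeros of $X_n$ are the fixed points of Lloyd's two-means iteration, and there is exactly one descent between successive zeros. Whether that descent is an upcrossing can depend on observations beyond both zeros. Hence $C_n$ is not determined by the number of fixed points.
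\end{remark}

\begin{remark}\label{t2}
If $EW_1=0$ and $M(p)=\int_0^pQ$, then $G=M/p-M/(1-p)-2M'$. So $G\equiv0$ exactly when $M$ is a multiple of $\sqrt{p(1-p)}$. Up to location and scale, this is Student's distribution with two degrees of freedom. Hartigan (1978) noted that every $p$ can be a split point; see also Nevzorov, Balakrishnan and Ahsanullah (2003) for characterizations of this distribution.
\end{remark}

We need two lemmas about the sample. The first confines the passages to a neighbourhood of $x_0$.

\begin{lemma}\label{local}
Under $A1$--$A3$, $h(x)$ has the sign of $x-x_0$, so that $0<\rho\le1$. For each $\eps>0$, with probability tending to one, $X_n(x)$ has the sign of $x-x_0$ wherever it is defined and $|x-x_0|\ge\eps$.
\end{lemma}

\begin{proof}
We have $X_n\to h$ uniformly on compact subsets of the open interval in $A1$, and $L_k$ is at most the sample mean $\bar W$. If the right endpoint $x^*$ is finite, then $X_n(x)\ge x-(\bar W+x^*)/2$. With probability tending to one, this is positive on a fixed neighbourhood of $x^*$.

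If $x^*=\infty$, let the hazard rate be at least $c_0>0$ beyond $x_1$, and put $E_{(i)}=-\log(1-F(W_{(i)}))$. For $x\ge x_1$ with $j=n-k$ observations above it,
\[
c_0(R_k-x)\le\frac1j\sum_{i>k}(E_{(i)}-E_{(k)})=\frac1j\sum_{i=1}^j i\,(E_{(n-i+1)}-E_{(n-i)}).
\]
The terms of the last sum are i.i.d. standard exponentials, so the supremum of the right side over $j$ is $O_P(1)$. Thus $X_n(x)\ge x/2-O_P(1)$ uniformly in $x\ge x_1$.

In both cases $h\ge0$ near the right endpoint, and $A3$ gives $h>0$ to the right of $x_0$. Uniform convergence on compact sets completes the argument on that side. The left side is symmetric.
\end{proof}

The second lemma says that the sample starts afresh at its first passage, even though the position of that passage depends on every observation. Fix $a<a'<b$ inside the support. Let $\Omega_n$ be the event that $X_n$ is defined on $[a,b]$ and has a passage in $(a,a']$, and let $\tau$ be the first such passage. On $\Omega_n$, let $\Fn$ record $\tau$, the observations outside $(\tau,b]$, and the number and sum of those inside.

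We shall use this local limit theorem (Bobkov and G\"otze 2024, Theorem 1.1). Take $\nu$ i.i.d. variables with mean zero, variance one, density bounded by $M$ and third absolute moment $m_3$. The density of their normalized sum is uniformly within $KM^2m_3/\sqrt\nu$ of the standard normal density. Here and below, $K$ is an absolute constant that may change from line to line.

\begin{lemma}\label{restart}
Assume $A1$ and let $\delta_n\to0$. Consider the conditional law, given $\Fn$, of the observations in $(\tau,\tau+\delta_n]$. On $\Omega_n$, its total variation distance from the law of a Poisson process of intensity $nf$ on that interval tends to zero in probability.
\end{lemma}

\begin{proof}
Condition on the observations outside $(a,b]$ and on the number and sum of those inside. The total sum $S$ is then known. Since $R_k=(S-kL_k)/(n-k)$, we can compute $X_n$ while revealing the remaining observations from left to right. The point $\tau$ is either the observation just revealed, or the known point $(L_k+R_k)/2$ when no new observation precedes it. Decomposing according to the number revealed shows that, given $\Fn$, the $\nu$ observations in $I=(\tau,b]$ are i.i.d. from $f$ restricted to $I$, conditioned on their sum $s$.

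Put $I'=(\tau,\tau+\delta_n]$ and $I''=I\setminus I'$. Let $\mu,\mu''$ be the means of $f$ restricted to $I,I''$, and let $q_j,q_j''$ be the densities of the corresponding $j$-fold sums. Donsker's theorem, applied uniformly over subintervals of $[a,b]$, gives
\[
\nu=n\textstyle\int_If+O_P(\sqrt n),\qquad s-\nu\mu=O_P(\sqrt n).
\]
Let $\nu',s'$ be the number and sum of the points in $I'$. Conditioning on the sum multiplies the law of the configuration in $I'$, on $\{\nu'<\nu\}$, by
\begin{equation}\label{ratio}
q''_{\nu-\nu'}(s-s')/q_\nu(s).
\end{equation}
Without that conditioning, $\nu'/\nu\to0$ in probability. Also, $s'+(\nu-\nu')\mu''-\nu\mu$ is a sum of $\nu$ centred i.i.d. terms of variance $O(\delta_n)$, so it is $o_P(\sqrt n)$. The restricted densities are uniformly bounded, and their variances are bounded below and differ by $o(1)$. By the local limit theorem, (\ref{ratio}) tends to one in probability. By Scheff\'e's argument, dropping the conditioning costs $o_P(1)$ in total variation.

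Now $\nu'$ is binomial with success probability $O(\delta_n)$. It is therefore within $O(\delta_n)$, in total variation, of a Poisson variable of mean $(1+O_P(n^{-1/2}))\,n\int_{I'}f$. Removing the factor $1+O_P(n^{-1/2})$ costs $O_P(\sqrt{\delta_n})$. Given their number, the points have the same law in both models.
\end{proof}

We may thus treat the observations in $(\tau,\tau+\delta_n]$ as Poisson. Put $x=\tau+u/(nf(\tau))$ and $Y_n(u)=nf(\tau)X_n(x)$. Given $\Fn$, this is a \emph{saw-tooth process}: it has slope one, and it jumps down with a predictable intensity $\lambda(u)$ by a predictable amount $\gamma(u)$. Here
\begin{equation}\label{coef}
\lambda(u)=f(x)/f(\tau),\qquad \lambda(u)\gamma(u)=r_n(x).
\end{equation}

\section{Limit theorems for $C_n$}\label{results}

We begin with a simple zero, that is, $G'(p_0)<0$.

\begin{theorem}\label{simple}
Assume $A1$--$A3$ and $\rho<1$. Then $C_n\dto1+2V$, where for $0\le z\le1$
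\begin{equation}\label{pgf}
Ez^V=\frac{1-\rho}{1-\rho+(1-z)\Lambda(z)},
\end{equation}
and, with $\omega=e^{-\rho}\sqrt{1-z}$,
\[
\Lambda(z)=\frac{4e^{-\rho}}{1+\omega^2}\left[\frac{\rho\cosh\rho+\sinh\rho}2-\frac{\sinh\rho+\omega\sin\omega\rho}{1+\omega^2}\right].
\]
In particular, $P(C_n=1)\to(1-\rho)/(1-\rho+\Lambda(0))$, and the limit law has mean $2(1+\rho)e^{-2\rho}/(1-\rho)-1$.
\end{theorem}

\begin{proof}
We first reduce the problem to a Poisson process, and then solve an integral equation for the generating function.

Let $N$ be a unit Poisson process and $Y(u)=u-\rho N(u)$. Let $V$ be the number of upcrossings of $Y$ at positive times, with the initial gap taken to begin at time $-\rho$. Any earlier beginning gives the same $V$. Indeed, if the first jump comes before time $\rho$, the initial gap is positive in every case. If it comes later, it is not a descent, and the sign of the initial gap is irrelevant.

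Take $a<x_0<a'$. By Lemma~\ref{local}, $\tau\to x_0$ in probability, and with probability tending to one $X_n(\tau)=0$ and $X_n<0$ to the left of $\tau$. Choose $\delta_n\to0$ so slowly that $n\delta_n\to\infty$ and, with probability tending to one, $X_n>0$ beyond $\tau+\delta_n/2$. In (\ref{coef}), $\lambda\to1$ and $\gamma\to\rho$ uniformly in probability. Hence the jump times and jump sizes of $Y_n$ on bounded intervals converge in law to those of $Y$. As $\rho<1$, the law of large numbers for the Poisson process shows that the last passage of $Y_n$ is $O_P(1)$.

The gap containing $\tau$ was opened by a jump from below zero. On the scale of $Y_n$ it therefore begins before time $-\rho+o_P(1)$. Ties in the inequalities that define $V$ have probability zero, so $V_n\dto V$.

To find the law of $V$, start $Y$ at zero and let $0<x<\rho$. By the ballot theorem (Tak\'acs 1967), given $j$ jumps in $[0,x+\rho j]$, the path stays positive there with probability $x/(x+\rho j)$. So the first descent starts from height $x$, after exactly $j$ earlier jumps, with density
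\[
\frac{x(x+\rho j)^{j-1}}{j!}\,e^{-x-\rho j}.
\]
For $\rho\le1$ these terms sum to one, by Lagrange's expansion. We obtain the following description.
\begin{itemize}
\item[(D)] There is no descent with probability $1-\rho$. The height from which the first descent starts has density $1$ on $(0,\rho)$. Of this, the part $e^{-x}$ comes from paths whose first jump is the descent. On the other paths the gap before the descent lies above zero, and so is negative.
\end{itemize}

Put $\Phi=Ez^V$ and $w=1-z$. Suppose a descent has just landed at $-y$, and the gap before it had sign $\pm$. Let $\psi_\pm(y)$ be the generating function of the number of upcrossings from this jump onward, the jump included. Let $\phi_\pm(y)$ be the same quantity given that the path reaches zero without another jump.

If there is another jump before zero is reached, the current gap is positive. The gap in which the path does reach zero then begins below $-\rho$, and the count starts afresh. Thus
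\begin{equation}\label{psi}
\psi_+(y)=e^{-y}\phi_+(y)+(1-e^{-y})\Phi,\qquad
\psi_-(y)=e^{-y}\phi_-(y)+(1-e^{-y})z\Phi .
\end{equation}
If there is no such jump, the current gap is positive exactly when the next jump starts from a height $x<y$. In every other case both the current gap and the gap before the next descent, if there is one, are negative. With $A=1-\rho+\int_0^\rho\psi_-$, description (D) gives
\begin{equation}\label{phi}
\begin{aligned}
\phi_+(y)&=A+\int_0^ye^{-x}(\psi_+-\psi_-)(\rho-x)\,dx,\\
\phi_-(y)&=A+\int_0^ye^{-x}(z\psi_+-\psi_-)(\rho-x)\,dx .
\end{aligned}
\end{equation}
Also $\phi_+(\rho)=\Phi$. The four functions are bounded, so these equations show that they are smooth.

Set $v(s)=\Phi-\phi_+(\rho-s)$ and $d(s)=e^s(\psi_+-\psi_-)(s)$. From (\ref{psi}) and (\ref{phi}),
\begin{gather*}
v'(s)=e^{-\rho}d(s),\qquad \psi_+(\rho-s)=\Phi-e^{s-\rho}v(s),\\
d(s)=w\int_0^se^{-x}\psi_+(\rho-x)\,dx+w\Phi(e^s-1).
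\end{gather*}
Therefore $v''+\omega^2v=2we^{-\rho}\Phi\cosh s$, with $v(0)=v'(0)=0$. The solution is
\begin{equation}\label{v}
v(s)=\frac{2we^{-\rho}\Phi}{1+\omega^2}(\cosh s-\cos\omega s).
\end{equation}
It remains to use $A=\phi_+(0)=\Phi-v(\rho)$. Insert $\psi_-(s)=\Phi-e^{-s}v(\rho-s)-e^{\rho-s}v'(s)$ in the definition of $A$ and integrate by parts. This gives
\[
(1-\rho)\Phi+2\int_0^\rho\cosh(\rho-s)\,v(s)\,ds=1-\rho .
\]
By (\ref{v}), the second term equals $w\Phi\Lambda(z)$, which proves (\ref{pgf}). Finally, $EV=\Lambda(1)/(1-\rho)$ and $\Lambda(1)=(1+\rho)e^{-2\rho}-(1-\rho)$.
\end{proof}

The remaining theorems concern saw-tooth processes with almost no drift. Call a saw-tooth process \emph{$\eta$-critical} if $|\lambda-1|\le\eta$ and $|\gamma-1|\le\eta$ at all times. Let $V(u)$ count its upcrossings whose two adjacent gaps lie in $[0,u]$. From now on, $\Ex$ is a standard exponential variable and $Z,Z_1,Z_2$ are standard normal variables, all independent.

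\begin{lemma}\label{critical}
There is an $\eta_0\in(0,1/10]$ such that the following hold for $\eta$-critical processes $Y$ with $\eta\le\eta_0$.
\begin{itemize}
\item[(a)] If $|1-\lambda\gamma|\le\delta$, the expected number of descents in $[0,u]$ is at most $K(\delta u+\sqrt u)$.
\item[(b)] If also $|Y(0)|\le2$, then for every integer $m\ge1$,
\[
P(V(u)<m/10)\le K/m+Km(\delta+u^{-1/2}).
\]
\item[(c)] Suppose $|Y(0)|\le2$ and $|1-\lambda\gamma-\theta|\le\eta|\theta|$ for a constant $\theta\ne0$. Along any sequence of such processes with $\eta\to0$ and $\theta^2u\to\infty$, we have $|\theta|V(u)\dto2e^{-2}\Ex$.
\end{itemize}
\end{lemma}

\begin{proof}
The process $Y(u)-Y(0)-\int_0^u(1-\lambda\gamma)$ is a martingale with variance at most $2u$.

For (a), take $\chi(y)=\sqrt{1+y^2}$. At position $y$ the drift of $\chi(Y)$ is
\[
(1-\lambda\gamma)\chi'(y)+\lambda[\chi(y-\gamma)-\chi(y)+\gamma\chi'(y)]\ \ge\ -\delta+K^{-1}\lambda\,\mathbf 1\{0<y<\gamma\},
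\]
by strict convexity. The expression $\lambda\mathbf 1\{0<y<\gamma\}$ is the intensity of descents. Since $|\chi'|\le1$, the expected increment of $\chi(Y)$ is at most $E|Y(u)-Y(0)|\le\delta u+\sqrt{2u}$. This proves (a).

For (b) and (c) we cut the path at its zeros into excursions. Consider first $u-N(u)$. Its excursions are finite, and by (D) the depth reached by a descent is uniform on $(0,1)$. The last gap of an excursion begins at a depth that has density $e^{-y}$ on $(0,1)$ and otherwise exceeds one.

Suppose the descent of the second excursion starts from height $x$. The gap before it is positive exactly when the descent is the first jump of the excursion and that gap began at depth greater than $x$. This has probability $e^{-x}e^{-x}$. The gap after it is positive exactly when it is shorter than $2(1-x)$. So the descent is an upcrossing with probability
\[
\int_0^1(1-e^{-2x})(1-e^{-2(1-x)})\,dx=2e^{-2}.
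\]

Now take an $\eta$-critical process started at zero. On a fixed interval $[0,u]$ its jump times can be coupled to agree with those of $N$ with probability at least $1-\eta u$. The two paths then differ by at most $\eta N(u)$. The descents and gap signs in the first three excursions of $u-N(u)$ are decided by finitely many inequalities, which are almost surely strict. Hence, uniformly as $\eta\to0$, the expected depth of the first descent (zero if there is none) tends to $1/2$. Likewise, the probability of an upcrossing in the second excursion tends to $2e^{-2}$. We choose $\eta_0$ so that this probability is at least $1/5$.

Let $J$ be the number of zeros of $Y$, and let $\xi_j$ indicate an upcrossing in the excursion that starts at the $j$th zero. Let $\mathcal G_j$ be the history up to that zero, or the whole history if $J<j$. Then $\xi_j$ is $\mathcal G_{j+2}$-measurable, so the variables $\xi_j-E(\xi_j\mid\mathcal G_{j-1})$ are orthogonal at lags of three or more. Applying the last paragraph at each zero gives
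\begin{equation}\label{lln}
\sum_{j=2}^{m+1}\xi_j=\pi_m\min(J,m)+\Delta_m,\qquad E\Delta_m^2\le5m,
\end{equation}
where the random factor $\pi_m$ is at least $1/5$ and tends to $2e^{-2}$ uniformly as $\eta\to0$.

For (b), let $\kappa=\min(\sqrt u,1/(16\delta))$. We may assume $\kappa\ge4$, since otherwise the bound is trivial. From a position in $[-2,2]$, run $Y$ until its next passage or until $|Y|\ge\kappa$, and call the elapsed time $T$. Before $T$ the drift of $Y^2$ is $2Y(1-\lambda\gamma)+\lambda\gamma^2\ge1/2$. Moreover, $Y$ keeps one sign before $T$ and overshoots by at most $2$. Optional stopping gives
\[
ET\le2EY(T)^2\le4\kappa E|Y(T)|,\qquad E|Y(T)|\le6+\delta ET .
\]
It follows that $E|Y(T)|\le8$, $ET\le32\kappa$ and $P(|Y(T)|\ge\kappa)\le8/\kappa$.

Apply these bounds to $2m+6$ successive stages. The first $m+2$ excursions are completed by time $u$, except with probability at most $(2m+6)(8/\kappa+32\kappa/u)\le Km/\kappa$. When they are completed, (\ref{lln}) gives $V(u)\ge m/5+\Delta_m$. Chebyshev's inequality proves (b).

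For (c), note that $\theta\to0$. By the martingale law of large numbers, each path tends to $+\infty$ if $\theta>0$ and to $-\infty$ if $\theta<0$. Fix $\eps\in(0,1)$ and let $\alpha=2\theta(1\mp\eps)$. The drift of $e^{-\alpha Y}$ is $e^{-\alpha Y}$ times
\[
-\alpha+\lambda(e^{\alpha\gamma}-1)=-\alpha\theta+\alpha^2/2+o(\theta^2).
\]
So eventually $e^{-\alpha Y}$ is a supermartingale for the upper sign and a submartingale for the lower sign.

Let $q$ be the conditional probability, at a zero, that no further zero occurs. If $\theta>0$, stop at the next descent, whose depth we call $y$. The stopped processes are bounded, so $q$ lies between the two values of $E(e^{\alpha y}-1;\text{ a descent occurs})$. If $\theta<0$, a descent is certain. Stopping at the following zero shows that the probability of returning from depth $y$ lies between the two values of $e^{-|\alpha|y}$. The mean depth tends to $1/2$ and $\eps$ is arbitrary, so in both cases $q=|\theta|(1+o(1))$ uniformly. The same stopping arguments show that a first zero is reached with probability $1-O(|\theta|)$. Hence $|\theta|J\dto\Ex$.

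Taking $m=\lceil|\theta|^{-3/2}\rceil$ in (\ref{lln}) gives the stated limit for the total number of upcrossings. By Doob's inequality on dyadic intervals, the probability of a passage after time $u/2$ is $O(1/(\theta^2u))$. So with probability tending to one, the total differs from $V(u)$ by a bounded amount.
\end{proof}

In our applications the bounds on $\lambda$ and $\gamma$ hold only on a finite interval, and only with probability tending to one. We always apply Lemma~\ref{critical} to the process continued with admissible constant coefficients after the first failure or the end of the interval. This leaves the path on the interval unchanged whenever the bounds hold.

\begin{theorem}\label{flat}
Assume $A1$--$A3$, and suppose that $1-r(x)\sim c\beta|x-x_0|^{\beta-1}$ as $x\to x_0$, for some $c>0$ and $\beta>1$. Put
\[
\sigma^2=\frac{Var(W_1\mid W_1\le x_0)}{4p_0}+\frac{Var(W_1\mid W_1>x_0)}{4(1-p_0)} .
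\]
Then
\[
n^{-\frac{\beta-1}{2\beta}}\,C_n\ \dto\ \frac{4e^{-2}\,\Ex}{\beta c^{1/\beta}\,|\sigma Z|^{1-1/\beta}} .
\]
\end{theorem}

\begin{proof}
Sampling error moves the passages to a random point at which $h$ has a small positive slope, and Lemma~\ref{critical}(c) applies there.

Take $a<x_0<a'$. Apply Donsker's theorem to $\mathbf 1\{W\le x\}$, $W\mathbf 1\{W\le x\}$ and $W$. It shows that $\sqrt n(X_n-h)$ converges weakly on $[a,b]$ to a continuous centred Gaussian process, with variance $\sigma^2$ at $x_0$. It also gives $\sup_{[a,b]}|r_n-r|=O_P(n^{-1/2})$.

All passages tend to $x_0$ by Lemma~\ref{local}, and $X_n=O_P(1/n)$ uniformly over them. So, uniformly over the passages $x$,
\[
\sqrt n\,h(x)=-\sqrt n\,X_n(x_0)+o_P(1).
\]
Put $\eps_n=n^{-1/(2\beta)}$. Since $h(x)\sim c\,\mathrm{sgn}(x-x_0)|x-x_0|^\beta$, all passages are within $o_P(\eps_n)$ of $\tau$, and $|\tau-x_0|/\eps_n\dto|\sigma Z/c|^{1/\beta}$.

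Choose $\delta_n=o(\eps_n)$ so that $\delta_n/\eps_n^2\to\infty$ and, with probability tending to one, all passages lie in $[\tau,\tau+\delta_n/2]$. The variable $\theta_n=1-r_n(\tau)$ is $\Fn$-measurable. Since $n^{-1/2}=o(\eps_n^{\beta-1})$,
\[
\theta_n/\eps_n^{\beta-1}\dto\beta c^{1/\beta}|\sigma Z|^{1-1/\beta},
\]
and $1-r_n=\theta_n(1+o_P(1))$ uniformly on $[\tau,\tau+\delta_n]$. Also, $n\delta_n\theta_n^2$ is of order $\delta_n/\eps_n^2$ and tends to infinity.

By (\ref{coef}), we can apply Lemma~\ref{critical}(c) to $Y_n$ conditionally on $\Fn$. Thus $\theta_nV_n\dto2e^{-2}\Ex$, asymptotically independently of $\Fn$. Since $C_n=1+2V_n$, the theorem follows.
\end{proof}

\begin{corollary}
Theorem~\ref{simple} applies to every log-concave density except the Laplace densities. For these,
\[
n^{-1/4}C_n\dto4e^{-2}\Ex/\sqrt{2|Z|}.
\]
\end{corollary}

\begin{proof}
A log-concave density satisfies $A1$. Its hazard rate is increasing, and so is that of its reflection, which gives $A2$. Monotonicity of the hazard rate also gives $f(x)(\mu_u-x)/(1-p)\le1$, with equality only if $f$ is exponential on $(x,\infty)$. The same holds on the left. So $r\le1$, with equality at no more than one point, and $h$ is strictly increasing. The endpoint bounds in the proof of Lemma~\ref{local} show that $h$ has a zero. This gives $A3$, a case of a classical uniqueness theorem (Trushkin 1982).

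If $\rho=1$, then $f$ is exponential on both sides of $x_0$. The two scales $x_0-\mu_l$ and $\mu_u-x_0$ are equal, so $f$ is a Laplace density. For $f(x)=e^{-|x|}/2$, the function $h$ is odd, and
\[
h(x)=x-\frac{(1+x)(e^x-1)}{2e^x-1},\qquad x\ge0 .
\]
Hence $h'(x)\sim|x|$, and Theorem~\ref{flat} applies with $\beta=2$, $c=1/2$ and $\sigma=1$.
\end{proof}

We come to the distribution of Remark~\ref{t2}. Letting $\beta\to\infty$ in Theorem~\ref{flat} suggests that $C_n$ should be of order $\sqrt n$. This is false, because the variance is infinite and the two tails decide whether the ECF changes sign in the bulk at all.

\begin{theorem}\label{student}
Let $F$ be Student's distribution with two degrees of freedom. Then $\log C_n/\log n\dto\Theta$, where
\[
P(\Theta=\tfrac12)=\tfrac12,\qquad P(\Theta\le x)=\frac2{\pi^2}\big(\arcsin\sqrt{2x}\big)^2\quad\text{for }0\le x<\tfrac12 .
\]
Furthermore,
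\begin{equation}\label{bulk}
\sqrt{\frac{\log n}{n}}\;C_n\ \dto\ \frac{4e^{-2}\,\Ex}{\sqrt{|Z_1Z_2|}}\;\mathbf 1\{Z_1Z_2<0\}.
\end{equation}
\end{theorem}

\begin{proof}
There are three steps. We show that in each tail $X_n$ behaves like a Brownian motion in the logarithm of the rank. We then show that a passage at rank $\ell$ is accompanied by about $\sqrt\ell$ sign changes. Finally, we count the sign changes in the bulk.

As $C_n$ is scale invariant, we may take $Q(p)=(2p-1)/\sqrt{p(1-p)}$. Then
\begin{equation}\label{tfacts}
f(Q(p))=2(p(1-p))^{3/2},\qquad Q(p)-\mu_l=\mu_u-Q(p)=(p(1-p))^{-1/2},\qquad r\equiv1 .
\end{equation}

\emph{Step 1: where the passages lie.} Let $\alpha_n$ be the empirical process of the uniform variables $F(W_i)$. By Cs\"org\H o, Cs\"org\H o, Horv\'ath and Mason (1986), on a suitable probability space there are Brownian bridges $b_n$ with
\[
\sup_{1/n\le p\le1-1/n}\frac{n^{1/8}|\alpha_n(p)-b_n(p)|}{(p(1-p))^{3/8}}=O_P(1).
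\]
With the law of the iterated logarithm, this gives, uniformly on the same range,
\begin{equation}\label{lil}
|\alpha_n(p)|/\sqrt{p(1-p)}=O_P(\sqrt{\log\log n}).
\end{equation}
Write $b_n(p)=\mathsf w(p)-p\,\mathsf w(1)$ for a Wiener process $\mathsf w$, and set
\[
H_1(p)=\frac1{\sqrt{\log n}}\int_{1/n}^pQ\,d\mathsf w,\qquad H_2(p)=\frac1{\sqrt{\log n}}\int_p^{1-1/n}Q\,d\mathsf w .
\]

We have $\int_0^pQ\,d\alpha_n=Q(p)\alpha_n(p)-\int_0^p\alpha_n\,dQ$. The part of the last integral over $(0,1/n)$ is $O_P(1)$, because $E|\alpha_n(q)|\le2q\sqrt n$. Replacing $\alpha_n$ by $b_n$ elsewhere costs $O_P(1)$, because $n^{-1/8}\int_{1/n}^{1-1/n}(q(1-q))^{-9/8}dq$ is bounded. Integrating back by parts gives $\int_0^pQ\,d\alpha_n=\sqrt{\log n}\,H_1(p)+O_P(1)$ uniformly. The same argument applies to $\int_p^1Q\,d\alpha_n$ and $H_2$.

If $k$ observations are at most $Q(p)$, then
\[
\frac k{\sqrt n}(L_k-\mu_l)=\int_0^pQ\,d\alpha_n-\mu_l\alpha_n(p),
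\]
and there is a similar identity for $R_k$. Using (\ref{lil}), we obtain, uniformly for $\min(p,1-p)\ge(\log n)/n$,
\begin{equation}\label{means}
L_k-\mu_l=\sqrt{\frac{\log n}n}\,\frac{H_1(p)+o_P(1)}p,\qquad
R_k-\mu_u=\sqrt{\frac{\log n}n}\,\frac{H_2(p)+o_P(1)}{1-p}.
\end{equation}

Now $Q(p)^2=1/(p(1-p))-4$, so $\int_{1/n}^pQ^2=\log(np)+O(1)$ for $p\le1/2$. Changing time in $H_1$ on $p\le1/2$ and in $H_2$ on $p\ge1/2$ produces two independent standard Brownian motions $B_1,B_2$. They depend on $n$, but their law does not. Put $Z_i=B_i(1)$ and $t(p)=\log(np)/\log n$. Both $H_i$ are uniformly $O_P(1)$, and $H_i(p)=Z_i+o_P(1)$ uniformly for $\min(p,1-p)\ge1/\log n$. Since $G\equiv0$, (\ref{means}) shows that, up to a uniform error $o_P(1)$,
\begin{equation}\label{three}
-2\sqrt{\frac n{\log n}}\,p(1-p)X_n(Q(p))=
\begin{cases}
B_1(t(p)),&\frac{\log n}n\le p\le\frac1{\log n},\\[2pt]
(1-p)Z_1+pZ_2,&\min(p,1-p)\ge\frac1{\log n},\\[2pt]
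B_2(t(1-p)),&\frac{\log n}n\le1-p\le\frac1{\log n}.
\end{cases}
\end{equation}

Let $\zeta_i$ be the last zero of $B_i$ in $[0,1]$, and let $\zeta=\max(\zeta_1,\zeta_2)$. Almost surely $0<\zeta_i<1$, and $B_i$ takes both signs in every left neighbourhood of $\zeta_i$. Call $n\min(F(x),1-F(x))$ the \emph{rank} of $x$. By (\ref{three}), the largest rank of a passage outside the middle range is $n^{\zeta+o_P(1)}$.

Up to an event of vanishing probability, the middle range contains a passage exactly when $Z_1Z_2<0$. In that case all its passages are within $o_P(1)$ of $Q(p^*)$, where $p^*=|Z_1|/(|Z_1|+|Z_2|)$. So the largest rank $D_n$ of any passage satisfies
\begin{equation}\label{depth}
\frac{\log D_n}{\log n}=\mathbf 1\{Z_1Z_2<0\}+\zeta\,\mathbf 1\{Z_1Z_2>0\}+o_P(1).
\end{equation}
The $\zeta_i$ are independent, have distribution function $\frac2\pi\arcsin\sqrt x$, and are independent of the signs of the $Z_i$. Hence (\ref{depth}) converges in law to $2\Theta$.

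\emph{Step 2: from ranks to counts.} Fix $\eps\in(0,1/8)$. Put $p_i=\frac12(1+1/\log n)^{-i}$, $\ell_i=np_i$ and $I_i=[Q(p_i),Q(p_{i-1})]$. Consider the $O(\log^2n)$ indices $i\ge1$ with $\ell_i\ge n^{4\eps}$. We claim that, with probability tending to one, the following hold for all of them:
\begin{itemize}
\item[(i)] $I_i$ contains at most $n^\eps\sqrt{\ell_i}$ descents;
\item[(ii)] if $I_i$ contains a passage, then $I_i\cup I_{i-1}$ contains at least $n^{-\eps}\sqrt{\ell_i}/10$ upcrossings, together with their adjacent gaps.
\end{itemize}

For a real number $s$, define $X_n^s$ and $r_n^s$ by replacing the total sum $S$ by $s$ in $R_k=(S-kL_k)/(n-k)$. Then $X_n^s$ is adapted to the sample read from left to right, and the observations arrive with intensity $(n-k)f(x)/(1-F(x))$. Rescale both axes by $nf(Q(p_i))$. On $I_i\cup I_{i-1}$ we obtain a saw-tooth process with
\[
\lambda=\frac{n-k}{n(1-F(x))}\,\frac{f(x)}{f(Q(p_i))},\qquad \lambda\gamma=\frac{n-k}{n(1-F(x))}\,r_n^s(x).
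\]
Each of the two intervals has rescaled length $(1+o(1))\ell_i/\log n$.

Call $i$ \emph{regular for $s$} if, on these intervals, the process is defined and $\eta_0$-critical, and $|1-\lambda\gamma|\le(\log n)/\sqrt{\ell_i}$. Compare (\ref{rn}) with (\ref{r}). By (\ref{tfacts}), (\ref{lil}) and (\ref{means}), each numerator and denominator has relative error $O_P(\sqrt{(\log n)/\ell_i})$, uniformly in $i$ and $x$. Also $f(x)/f(Q(p_i))\to1$ uniformly. So with probability tending to one, every $i$ is regular for $S$.

Let $\mathcal B_s$ be the event that, for some $i$ regular for $s$, the path $X_n^s$ violates (i) or (ii). For (i), use Lemma~\ref{critical}(a) and Markov's inequality. For (ii), use Lemma~\ref{critical}(b) from the first passage in $I_i$, with $m=\lceil n^{-\eps}\sqrt{\ell_i}\,\rceil\ge n^\eps$. Summing over $i$ gives
\[
\sup_sP(\mathcal B_s)=O(n^{-\eps}\log^3n).
\]

To pass from $s$ to $S$, condition on the observations outside $[Q(2/3),Q(3/4)]$. For large $n$ they determine every $\mathcal B_s$. With probability tending to one, at least $n/13$ observations lie inside this interval. The local limit theorem then bounds the conditional density of $S$ by $K/\sqrt n$. By Step 1, $S=O_P(\sqrt{n\log n})$. Hence
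\[
P(\mathcal B_S)\le o(1)+\frac K{\sqrt n}\int_{|s|\le\sqrt n\log n}P(\mathcal B_s)\,ds\to0,
\]
which proves the claim. By symmetry it also holds to the right of the median.

Only $O_P(n^{4\eps})$ observations lie outside the intervals considered, and $C_n\ge1$. So with probability tending to one,
\[
n^{-3\eps}\sqrt{D_n}\le C_n\le n^{5\eps}+n^{2\eps}\sqrt{D_n}.
\]
As $\eps$ is arbitrary, (\ref{depth}) yields the first assertion of the theorem.

\emph{Step 3: the bulk.} By Step 1 and (i), there are at most $n^{\zeta/2+o_P(1)}$ descents outside the middle range of (\ref{three}). Since $\zeta<1$, this is $o_P(\sqrt{n/\log n})$. It remains to count the upcrossings near $Q(p^*)$ when $Z_1Z_2<0$.

Fix $a<a'<b$. The event $\Omega_n$ of Section~\ref{setup} differs from $\{Z_1Z_2<0,\ a<Q(p^*)<a'\}$ by an event of vanishing probability. On $\Omega_n$ we have $\tau=Q(p^*)+o_P(1)$. Choose $\delta_n\to0$ so slowly that $\delta_n\log n\to\infty$ and that, on $\Omega_n$ and apart from an event of vanishing probability, $[\tau,\tau+\delta_n/2]$ contains all passages of the middle range. By (\ref{rn}), (\ref{tfacts}) and (\ref{means}), uniformly for $x=Q(p)\in[a,b]$,
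\[
1-r_n(x)=\sqrt{\frac{\log n}n}\left\{(p(1-p))^{3/2}\left[\frac{Z_1}{p^2}-\frac{Z_2}{(1-p)^2}\right]+o_P(1)\right\}.
\]
At $p=p^*$ the main term in braces equals $\mathrm{sgn}(Z_1)\sqrt{|Z_1Z_2|}$. Thus the $\Fn$-measurable variable $\theta_n=1-r_n(\tau)$ satisfies
\[
|\theta_n|\sqrt{n/\log n}=\sqrt{|Z_1Z_2|}+o_P(1).
\]
Moreover, $1-r_n=\theta_n(1+o_P(1))$ uniformly on $[\tau,\tau+\delta_n]$, and $n\delta_n\theta_n^2\to\infty$ in probability.

By Lemmas~\ref{restart} and \ref{critical}(c), $|\theta_n|$ times the number of upcrossings in this interval converges in law to $2e^{-2}\Ex$, conditionally on $\Fn$. Letting $a\to-\infty$ and $a'\to\infty$ proves (\ref{bulk}).
\end{proof}

We illustrate Theorem~\ref{simple} with the two distributions simulated by Bharath et al. (2011) and with the uniform distribution. The entries of Table~\ref{tab} are computed from (\ref{pgf}).

\begin{example}
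For normal observations $p_0=1/2$ and $\rho=2/\pi$. About one large sample in five has at least three sign changes, and increasing $n$ does not remove them.
\end{example}

\begin{example}
For standard exponential observations, $x_0\approx1.5936$ solves $x=2(1-e^{-x})$, and $\rho=1/x_0$. For uniform observations, $\rho=1/2$.
\end{example}

\begin{table}[h]
\centering
\caption{The limit law of the number of sign changes.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l||c|c|c|}
\hline
 & Normal & Exponential & Uniform\\ \hline
$\rho$ & $0.6366$ & $0.6275$ & $0.5000$\\ \hline
$\lim P(C_n=1)$ & $0.794$ & $0.804$ & $0.906$\\ \hline
Mean of the limit law & $1.52$ & $1.49$ & $1.21$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Under $A1$--$A3$ with a simple zero, the probability that the ECF offers more than one division has a positive limit, and that limit depends on $F$ only through $\rho$. A rule for choosing among the sign changes, such as the choice of the last one by Bharath et al. (2013), is therefore needed however large the sample is. The proof of Theorem~\ref{simple} also shows that the choice affects only $O_P(1)$ observations. At a flat zero, and for Student's distribution with two degrees of freedom, the number of candidates is unbounded.

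We have proved convergence in distribution, and make no claim about convergence of moments. We have also not treated populations for which $G$ has several isolated zeros, or general polynomial tails. Some condition like $A2$ is needed in Theorem~\ref{simple}. Indeed,
\[
g_{n-2}=L_{n-2}-W_{(n-2)}+\tfrac12(W_{(n)}-W_{(n-1)}),
\]
and for a Pareto tail this is positive with probability bounded away from zero, even when the variance is finite. Such tails contribute sign changes of their own, and it would be interesting to know whether the law of their number is as explicit as (\ref{pgf}).

\begin{thebibliography}{99}
\bibitem{BPD1} Bharath, K., Pozdnyakov, V., Dey, D. K. (2011). Asymptotics of the empirical cross-over function. arXiv:1112.3427.
\bibitem{BPD2} Bharath, K., Pozdnyakov, V., Dey, D. K. (2013). Asymptotics of a clustering criterion for smooth distributions. \emph{Electronic Journal of Statistics} 7, 1078--1093.
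\bibitem{BJZ} Blanchard, M., Jaffe, A. Q., Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.
\bibitem{BG} Bobkov, S. G., G\"otze, F. (2024). Berry--Esseen bounds in local limit theorems. arXiv:2407.20744.
\bibitem{CCHM} Cs\"org\H o, M., Cs\"org\H o, S., Horv\'ath, L., Mason, D. M. (1986). Weighted empirical and quantile processes. \emph{Annals of Probability} 14, 31--85.
\bibitem{D} Dwass, M. (1961). Random crossings of cumulative distribution functions. \emph{Pacific Journal of Mathematics} 11, 127--134.
\bibitem{H} Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. \emph{Annals of Statistics} 6, 117--131.
\bibitem{NSK} Nair, V. N., Shepp, L. A., Klass, M. J. (1986). On the number of crossings of empirical distribution functions. \emph{Annals of Probability} 14, 877--890.
\bibitem{NBA} Nevzorov, V. B., Balakrishnan, N., Ahsanullah, M. (2003). Simple characterizations of Student's $t_2$-distribution. \emph{The Statistician} 52, 395--400.
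\bibitem{P} Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Annals of Probability} 10, 919--926.
\bibitem{SB} Serinko, R. J., Babu, G. J. (1992). Weak limit theorems for univariate $k$-mean clustering under a nonregular condition. \emph{Journal of Multivariate Analysis} 41, 273--296.
\bibitem{Ta} Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, New York.
\bibitem{Tr} Trushkin, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. \emph{IEEE Transactions on Information Theory} 28, 187--198.
\end{thebibliography}

\end{document}
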